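# Exponential Detectability Suffices for Full-Order Observers and Suboptimal Moving Horizon Estimation of Autonomous Bi-Lipschitz Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal moving horizon estimation is robustly stable if its candidate solution comes from a robustly stable full-order observer. We show that such an observer exists if and only if the system is exponentially detectable. The result holds for unconstrained discrete-time systems without known inputs, with globally bi-Lipschitz dynamics and a globally Lipschitz output map. The observer is a time-invariant output injection whose only state is the estimate itself. It is globally exponentially stable and robust to disturbances, noise, and errors in its own update. Without the last kind of robustness, the result extends to Lipschitz non-invertible dynamics with nondegenerate iterates. Two examples show that the observer cannot be continuous in general and that the equivalence fails with known inputs.

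## 1. INTRODUCTION

Feedback control and monitoring both need the state of a system, while sensors usually deliver only a noisy function of it. For a linear system, the standard remedy is to run a copy of the model and correct it by a function of the output error. Such an output injection works exactly when the system is detectable. For nonlinear systems, detectability is commonly expressed by incremental input/output-to-state stability (i-IOSS), and moving horizon estimation (MHE) is robustly stable under its exponential version (Knüfer and Müller, 2023; Schiller et al., 2023a). However, MHE stores a window of data, and these guarantees rest on global solutions of nonconvex programs.

Schiller et al. (2021) removed the need for optimality. They assume a robustly globally exponentially stable (RGES) full-order observer in output injection form, and use its trajectory as a candidate solution. Any feasible point that costs no more than the candidate then gives an RGES estimate. The approach was extended by Schiller and Müller (2023) and by Schiller et al. (2023b), who point out that assuming an observer can restrict the class of systems.

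How restrictive this is goes back to an older question. Sontag and Wang (1997) proved that a robust full-order observer must be an output injection, and that its existence implies i-IOSS; see Knüfer and Müller (2020) for discrete time. Krichman et al. (2001, Sec. 6.2) suggested that a Lyapunov characterization of i-IOSS might lead to the construction of a full-order observer. Such a characterization is now available (Allan et al., 2021), but the constructions we know of need more than detectability. They use observability (Astolfi and Praly, 2006), backward distinguishability together with an embedding into other coordinates (Brivadis et al., 2019), or a geodesic convexity condition (Sanfelice and Praly, 2016). In infinite dimensions, the linear version of the converse is false (Chen et al., 2026). The dual question has a well-known positive answer: asymptotic controllability implies stabilizability by static, possibly discontinuous, state feedback (Clarke et al., 1997).

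In this paper, we prove the corresponding statement for output injection, in the exponential, discrete-time and input-free setting of Schiller et al. (2021). For unconstrained systems with bi-Lipschitz dynamics and Lipschitz output, exponential detectability is necessary and sufficient for the existence of an RGES full-order observer (Theorem 14). On this class, the observer hypotheses of suboptimal MHE therefore exclude no system that has any RGES estimator (Corollary 15). Theorem 16 treats a class of non-invertible dynamics. These are existence results, and we make no claim of computational efficiency.

The difficulty is that detectability concerns many measurements, whereas the observer sees one at a time and keeps nothing but its estimate. We let the position of the estimate carry a finite description of the states consistent with past data. This memory cannot be updated while the output error vanishes, is exposed to perturbations, and may be false initially. The construction borrows set-membership filtering (Schweppe, 1968), zooming (Brockett and Liberzon, 2000), and the idea of signalling through a quantized state (Witsenhausen, 1968; Chen and Wornell, 2001). It also uses Newman's theorem on periodic homeomorphisms.

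Section 2 states the setting and constructs the observer, Section 3 proves robust stability, and Section 4 gives the two counterexamples.

*Notation:* $\mathbb I_{[a,b]}$ and $\mathbb I_{\ge a}$ are the integers in $[a,b]$ and $[a,\infty)$. We write $|\cdot|$ for the Euclidean norm, $B(c,R)$ for a closed ball, and $f^j$ for the $j$-th iterate of $f$. For $b>0$, let $G(b):=(b/\sqrt n)\mathbb Z^n$, so that every point of $\mathbb R^n$ is within $b/2$ of $G(b)$. Ties among countably many alternatives are broken by a fixed enumeration.

## 2. PROBLEM SETUP

### 2.1 System description and basic definitions

Consider
$$x(t+1)=f(x(t))+w(t),\qquad y(t)=h(x(t))+v(t),\tag{1}$$
where the state $x\in\mathbb R^n$, the disturbance $w\in\mathbb R^n$ and the noise $v\in\mathbb R^{n_y}$ are unconstrained.

**Assumption 1.** The maps $f$ and $h$ are globally Lipschitz with constant $\Lambda\ge1$.

**Assumption 2.** $|f(\xi)-f(\zeta)|\ge|\xi-\zeta|/\Lambda$ for all $\xi,\zeta\in\mathbb R^n$.

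Under both assumptions, $f$ is a homeomorphism of $\mathbb R^n$ by invariance of domain. The conditions on $f$ hold whenever $f$ is obtained by sampling a globally Lipschitz differential equation.

A *state estimator* is a sequence of maps $z(t)=\Psi_t(z_0,y(0),\dots,y(t-1))$.

**Definition 3 (RGES).** A state estimator is RGES if there are $C>0$ and $\rho\in(0,1)$ such that, for all initial conditions, disturbances, noises and $t\in\mathbb I_{\ge0}$,
$$|x(t)-z(t)|\le C\rho^t|x(0)-z_0|+C\sum_{u=0}^{t-1}\rho^{t-u}\Delta(u),\tag{2}$$
where $\Delta:=|w|+|v|$.

**Definition 4 (Exponential detectability).** System (1) is exponentially detectable if there are $c_p,c_v>0$ and $\eta\in(0,1)$ such that, for all $\xi,\zeta\in\mathbb R^n$ and $t\in\mathbb I_{\ge0}$,
$$|f^t(\xi)-f^t(\zeta)|\le c_p\eta^t|\xi-\zeta|+c_v\sum_{u=0}^{t-1}\eta^{t-u}|h(f^u(\xi))-h(f^u(\zeta))|.\tag{3}$$

This is the exponential i-IOSS (e-IOSS) property of Schiller et al. (2021), restricted to undisturbed trajectories. Under Assumption 1 the two notions are equivalent, as follows from Lemma 6 below.

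A *full-order observer in output injection form* is a recursion
$$z(t+1)=f(z(t))+L\big(z(t),\,y(t)-h(z(t))\big)+d(t),\qquad z(0)=z_0,\tag{4}$$
with $L(\cdot,0)=0$. The term $d$ models errors in the update, such as rounding, and is nominally zero. We call (4) *RGES under update errors* if (2) holds for all sequences $d$ with $\Delta:=|w|+|v|+|d|$.

### 2.2 Suboptimal moving horizon estimator

We recall the scheme of Schiller et al. (2021). Fix a horizon $N\in\mathbb I_{\ge1}$, to be replaced by $t$ while $t<N$. A feasible point at time $t$ is a trajectory satisfying
$$\chi(i+1)=f(\chi(i))+\omega(i),\qquad y(i)=h(\chi(i))+\nu(i),\qquad i\in\mathbb I_{[t-N,t-1]}.$$
Given an observer (4) with $d=0$, its cost is
$$J=\Gamma\big(\chi(t-N),z(t-N)\big)+\sum_{i=t-N}^{t-1}l(\omega(i),\nu(i)).$$
For some $a>0$, the functions $\Gamma(\chi,z)$ and $l(\omega,\nu)$ are bounded above and below by positive multiples of $|\chi-z|^a$ and $|\omega|^a+|\nu|^a$, respectively.

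**Definition 5 (Suboptimal estimator).** The candidate solution is the observer trajectory $\chi=z$. The suboptimal estimate is $\hat x(t)=\chi(t)$ for any feasible point whose cost does not exceed that of the candidate.

### 2.3 Construction of the auxiliary observer

From here through Lemma 13, Assumptions 1 and 2 hold and (1) is exponentially detectable. We start with a Lipschitz version of the converse Lyapunov construction of Allan et al. (2021).

**Lemma 6.** Let $\mu\in(\eta,1)$. After enlarging $\Lambda$ if necessary, there is a function $V$, $\Lambda$-Lipschitz in each argument, such that
$$|\xi-\zeta|\le V(\xi,\zeta)\le\Lambda|\xi-\zeta|,\qquad V(f(\xi),f(\zeta))\le\mu V(\xi,\zeta)+\Lambda|h(\xi)-h(\zeta)|.$$

*Proof.* Let $V:=\sup_{t\ge0}V_t$, where
$$V_t(\xi,\zeta):=\mu^{-t}|f^t(\xi)-f^t(\zeta)|-c_v\sum_{u=0}^{t-1}\mu^{-u}|h(f^u(\xi))-h(f^u(\zeta))|.$$
We have $V_0=|\xi-\zeta|$, and (3) gives $V_t\le c_p(\eta/\mu)^tV_0$. Hence $V$ is the maximum of a fixed finite number of Lipschitz functions, and the first pair of bounds holds. The last inequality follows from $V_t(f(\xi),f(\zeta))=\mu V_{t+1}(\xi,\zeta)+\mu c_v|h(\xi)-h(\zeta)|$. ∎

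Fix $\mu<\bar\mu<\alpha<1$ and set
$$\begin{aligned}
&D=\frac{10\Lambda^2}{\alpha-\mu},\qquad D_1=D+\frac{\Lambda(D+2)}{\alpha},\qquad C_0=D+2+\Lambda(D_1+4),\\
&C_1=\frac{2\Lambda C_0}{\alpha-\bar\mu},\qquad Z=\frac{2\alpha C_1}{\alpha-\bar\mu},\qquad \kappa=\frac{C_0Z}{\alpha},\\
&K=2\Lambda^2(\kappa+2),\qquad H=1+\frac{2\Lambda C_1Z}{\alpha}.
\end{aligned}\tag{5}$$
Then choose positive integers $P$, $N_1$, $N_2:=(N_1+1)(P+1)$ and $T\ge N_2$ such that
$$\alpha^{P-2}H^2\le1,\qquad H\alpha^{N_1-1}K^P\le\tfrac12,\qquad K^{N_2}\bar\mu^{\,T-N_2}\le\tfrac12.\tag{6}$$

Four more parameters are fixed afterwards, in this order: a small $\delta>0$, a small $\theta\in(0,\alpha^{T+1}/C_0]$, a large integer $Q\ge\max\{1/\theta,Z/\alpha\}$, and a small $\varepsilon\in(0,\theta]$. Every requirement on one of them involves only quantities fixed before it.

The information carried by the observer is a *record* $m=(k,b,S)$. It consists of a counter $k\in\mathbb I_{\ge0}$, a resolution $b\in\{\alpha^i:i\in\mathbb Z\}$, and a finite, possibly empty, set $S\subset G(b)$. Its *update* with an output value $y$ is $\Phi(m,y):=(k+1,\alpha b,S^+)$, where
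$$S^+:=\{p'\in G(\alpha b):\ |p'-f(p)|\le3\Lambda b\text{ for some }p\in S\text{ with }|h(p)-y|\le2\Lambda b\}.$$
We say that $m$ *covers* $x$ if $|p-x|\le b$ for some $p\in S$. We say that $m$ *fits* $z$ if
$$V(p,p')\le Db\quad\text{and}\quad V(p,z)\le D_1b\qquad\text{for all }p,p'\in S.$$

**Lemma 7.** Let $m=(k,b,S)$.

(a) If $m$ covers $x$, $|y-h(x)|\le b$ and $|x^+-f(x)|\le b$, then $\Phi(m,y)$ covers $x^+$.

(b) If $m$ fits some point, then $V(p_1',p_2')\le D\alpha b$ for all $p_1',p_2'\in S^+$.

(c) If $m$ fits a point of $B(z,b)$, $|y-h(z)|\le b$ and $|z^+-f(z)|\le b$, then $\Phi(m,y)$ fits $z^+$.

*Proof.* (a) A point $p\in S$ with $|p-x|\le b$ satisfies $|h(p)-y|\le2\Lambda b$. The point of $G(\alpha b)$ nearest to $x^+$ is within $b/2+b+\Lambda b\le3\Lambda b$ of $f(p)$, so it belongs to $S^+$.

(b) By Lemma 6, $V(p_1',p_2')\le\mu Db+4\Lambda^2b+6\Lambda^2b=D\alpha b$.

(c) Part (b) applies, and every $p'\in S^+$ satisfies
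$$V(p',z^+)\le\mu(D_1+\Lambda)b+\Lambda(2\Lambda+1)b+(3\Lambda^2+\Lambda)b\le(\mu D_1+8\Lambda^2)b\le D_1\alpha b.\qquad∎$$

While the output error is zero, the observer follows $f$ and can tell the elapsed time only from its own position. It must therefore avoid nearly periodic points where possible. We use the following theorem (Newman, 1931; see also Dress, 1969): *a periodic homeomorphism of a connected manifold that is the identity on a nonempty open set is the identity.*

**Lemma 8.** For each $\delta>0$ there is $\delta'>0$ such that every ball $B$ of radius $R>0$ contains a point $p^*$ with the following property: for all $i\in\mathbb I_{[1,T]}$,
$$|f^i(p^*)-p^*|\le\delta'R\quad\Longrightarrow\quad\max_{\xi\in B}|f^i(\xi)-\xi|\le\delta R.$$

*Proof.* Suppose not, and take a violating ball for each $\delta'=1/k$. Conjugating $f$ by similarities maps these balls to the unit ball $B$ and gives $\Lambda$-bi-Lipschitz homeomorphisms $f_k$. After passing to a subsequence, there is a fixed set $I\subseteq\mathbb I_{[1,T]}$ such that:

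- $\max_B|f_k^i-\mathrm{id}|>\delta$ for all $i\in I$;
- for every $k$ and $p\in B$, some $i\in I$ satisfies $|f_k^i(p)-p|\le1/k$;
- for each $i\in I$, the sequence $|f_k^i(0)|$ is bounded or tends to infinity.

Since $|f_k^{i-j}(0)|\le\Lambda^{|j|}|f_k^i(0)-f_k^j(0)|$, the integers $i$ for which $f_k^i(0)$ is bounded form a subgroup $i_0\mathbb Z$. The last two properties, applied to $p=0$, show that we can take $i_0\ge1$. By the Arzelà–Ascoli theorem, a further subsequence of $f_k^{i_0}$ converges locally uniformly to a bi-Lipschitz homeomorphism $g$.

Consider the finitely many maps $g^{i/i_0}$ with $i\in I\cap i_0\mathbb Z$. None is the identity on $B$, but their closed fixed-point sets cover $B$. So one of them, say $\tilde g$, is the identity on a nonempty open subset of $B$. Moreover, $g^{T!}$ is the identity on $B$, and hence on the invariant open set $U=\bigcup_{j\in\mathbb Z}g^j(\operatorname{int}B)$. Thus $\tilde g$ is a periodic homeomorphism of the component of $U$ that contains $\operatorname{int}B$. By Newman's theorem it is the identity there, a contradiction. ∎

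We fix one such $p^*$ for each ball that is used, and call it the *probe* of that ball.

Next we attach records to points. An *index* is a triple $(\sigma,c,m)$ with a scale $\sigma\in\{2^i:i\in\mathbb Z\}$, a center $c\in G(\theta\sigma)$, and a record $m=(k,b,S)$ such that
$$k\in\mathbb I_{[1,P]},\qquad \alpha\sigma/C_0\le b\le2^{Q+1}\sigma,\qquad m\text{ fits every point of }B(c,\theta\sigma/2).\tag{7}$$
There are countably many indices.

**Lemma 9.** If $Q$ is large enough, one can assign to each index $(\sigma,c,m)$ a *codeword* $q\in B(c,\theta\sigma/2)$ with the following property. The codewords $q,q'$ of two distinct indices with scales $\sigma'\le\sigma\le2^Q\sigma'$ satisfy
$$|f^i(q)-f^j(q')|\ge Q^{-3}\sigma'\qquad\text{for all }i,j\in\mathbb I_{[0,T]}.\tag{8}$$

*Proof.* Here, implied constants may depend on $\theta$ but not on $Q$. For given $\sigma$ and $c$ there are $O(Q)$ indices. Indeed, $k$ has $P$ values, $b$ has $O(Q)$ values, and $S$ is a subset of $G(b)\cap B(c,D_1b)$, which has bounded cardinality.

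The conditions (8) define closed subsets of a product of compact balls. It therefore suffices to treat a finite set of indices. We choose their codewords in order of non-increasing scale.

For the next index $(\sigma',c',m')$, it is enough that $q'$ avoid the balls $B(f^i(q),\Lambda^TQ^{-3}\sigma')$, where $|i|\le T$ and $q$ is an earlier codeword of scale $\sigma\le2^Q\sigma'$. If such a ball meets $B(c',\theta\sigma'/2)$ and $Q$ is large, then $|f^i(q)-c'|\le\sigma'$. The center belonging to $q$ then lies in
$$G(\theta\sigma)\cap B\big(f^{-i}(c'),(\Lambda^T+1)\sigma\big),$$
a set of bounded cardinality.

There are $Q+1$ possible scales, so only $O(Q^2)$ balls must be avoided. Their total volume is $O(Q^{2-3n})(\sigma')^n$. For large $Q$ this is less than the volume of $B(c',\theta\sigma'/2)$. ∎

Put $\beta:=Q^{-4T-5}$ and $M:=Q^2(Q/\beta)^T$.

**Definition 10 (Auxiliary observer).** Given $z$ and $y$, let $r:=|y-h(z)|$. If $r=0$, set $L=0$. Otherwise proceed as follows.

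1. *Read.* An index $(\sigma,c,m)$ with codeword $q$ *matches* if $r/M\le\sigma\le2^{Q/2}r$ and
$$|z-f^i(q)|\le\beta\min\{\sigma,r\}\quad\text{for some }i\in\mathbb I_{[0,T]}.$$
If there are matches, select the first. Let $j$ be the smallest integer in $\mathbb I_{[0,T]}$ with $|z-f^j(q)|\le\theta\sigma$, which exists since $\beta\le\theta$. The *incoming record* $(k,b,S)$ is obtained from $m$ by $j$ updates with the outputs $h(q),\dots,h(f^{j-1}(q))$.

2. *Restart or continue.* A *restart* occurs in any of these cases:
   - (R1) there is no match, or $b>2^Qr$;
   - (R2) $k\ge P$;
   - (R3) $r>b$, and updating the incoming record with $y$ gives the empty set.

   At a restart, the *working record* is $(0,b,\{p\})$, where $b$ is now the power of $\alpha$ in $[Zr,Zr/\alpha)$ and $p$ is the point of $G(b)$ nearest to $z$. Otherwise the working record is the incoming one. From here on, $(k,b,S)$ denotes the working record, and $m^+=(k+1,\alpha b,S^+)$ is its update with $y$.

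3. *Choose a target.* At a restart, or if $r>b$, take $p_0\in S^+$ and let the target be the probe of $B(p_0,(D+1)b)$. Otherwise the target is $f(z)$.

4. *Write.* Let $\sigma^+$ be the power of two in $(r/2,r]$, and let $c^+$ be the point of $G(\theta\sigma^+)$ nearest to the target. With $q^+$ the codeword of $(\sigma^+,c^+,m^+)$, set
$$L(z,y-h(z)):=q^+-f(z).$$

All of these quantities are functions of the current pair $(z,y)$. Nothing else passes from one time step to the next.

## 3. ROBUST STABILITY OF THE OBSERVER AND OF SUBOPTIMAL MHE

The main theorem rests on three auxiliary lemmas. The first concerns a single step.

**Lemma 11.** The map $L$ is well defined and Borel measurable. If $r>0$, then the working record fits a point of $B(z,b)$, the codeword $q^+$ is within $\theta r$ of the target, and
$$r\le C_0b,\qquad |L|\le C_0b,\qquad |L|\le\kappa r.\tag{9}$$

*Proof.* By (7) and Lemma 7(c), an incoming record fits $f^j(q)$. Its resolution is at least $\alpha^{T+1}\sigma/C_0\ge\theta\sigma\ge|z-f^j(q)|$. A record created by a restart fits its single point $p$. This proves the claim on the working record, and it gives $|p-z|\le(D_1+1)b$ for all $p\in S$.

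At a restart, $r\le b$ and $|h(p)-y|\le2\Lambda b$, so $S^+\ne\emptyset$. If $r>b$ without a restart, then $S^+\ne\emptyset$ by (R3), and hence $r\le2\Lambda b+\Lambda(D_1+1)b$. Thus Step 3 is well defined and $r\le C_0b$ in all cases.

Every point of $B(c^+,\theta\sigma^+/2)$ is within $\theta r\le b$ of the target. If the target is not a probe, $m^+$ fits all these points by Lemma 7(c). If it is a probe, they lie within $(D+2)b$ of $p_0$. Then $m^+$ fits them by Lemma 7(b), because $D\alpha b+\Lambda(D+2)b=D_1\alpha b$. The other conditions in (7) follow from $k<P$ and $r/C_0\le b\le2^Qr$. So $(\sigma^+,c^+,m^+)$ is an index.

If the target is not a probe, then $|L|\le\theta r\le\min\{r,b\}$. Otherwise $b\le Zr/\alpha$, and
$$|L|\le(D+2)b+3\Lambda b+\Lambda(D_1+1)b=C_0b\le\kappa r.$$
Finally, $q^+$ is selected from a countable set by countably many Borel conditions. ∎

Along a trajectory of (1) and (4), write $V(t):=V(x(t),z(t))$, $r(t):=|y(t)-h(z(t))|$ and $\Delta:=|w|+|v|+|d|$. Let $L(t)$ be the correction and $b(t)$ the resolution of the working record. We have $r(t)\le\Lambda V(t)+\Delta(t)$, so Lemma 6 and (9) give
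$$V(t+1)\le\mu V(t)+\Lambda\big(r(t)+|L(t)|+\Delta(t)\big)\le K\max\{V(t),\Delta(t)\}.\tag{10}$$

The next two lemmas concern a trajectory with
$$V(0)>0,\qquad \Delta(t)\le\varepsilon V(0)\quad\text{for }t\in\mathbb I_{[0,T-1]}.\tag{11}$$
All inequalities used below are homogeneous, so we express distances, output errors, scales and resolutions in units of $V(0)$. Thus $V(0)=1$, and (10) gives $r(t)\le\bar r:=2\Lambda K^T$ for $t<T$.

The second lemma shows that, after one significant output error, the observer reads only what it has itself written. It may overlook steps whose output error is very small.

**Lemma 12.** Let $Q$ be large enough and $\varepsilon$ small enough, and assume (11). Let $0\le t_0<t<T$, $r(t_0)\ge\theta$ and $r(t)\ge\theta M^{-T}$. Then there is a match at time $t$. The selected index, with scale $\sigma$ and codeword $q$, was written at a time $s\in\mathbb I_{[t_0,t-1]}$ such that
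$$r(s)\ge r(t)/M,\qquad r(u)<\theta\ \text{ for }s<u<t,\qquad |z(t)-f^{t-s-1}(q)|\le\theta\sigma.\tag{12}$$
In particular, Step 1 returns $j\le t-s-1$.

*Proof.* Let $\ell_0\in(0,\theta]$ and $\gamma\in(0,1)$. One of the intervals $[\ell_0\gamma^{i+1},\ell_0\gamma^i)$, $i\in\mathbb I_{[0,T]}$, contains none of the numbers $r(t_0),\dots,r(t-1)$. Call it $[\gamma\ell,\ell)$, so that $\ell_0\gamma^T\le\ell\le\ell_0$.

Let $s\ge t_0$ be the last time before $t$ with $r(s)\ge\ell$. The index written at time $s$ has a scale $\sigma_s>\ell/2$ and a codeword $q_s$, and $r(u)<\gamma\ell$ for $s<u<t$. If $\varepsilon\le\gamma\ell$, then (4) and (9) yield
$$|z(t)-f^{t-s-1}(q_s)|\le C_2\gamma\ell,\qquad C_2:=T\Lambda^T(\kappa+1).\tag{13}$$
We use this argument twice. Both times, $\ell_0\le\bar r/Q\le\theta$ for large $Q$, and $\gamma\ell$ is bounded below by a fixed power of $1/Q$. We take $\varepsilon$ below that power.

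*A match exists.* Take $\ell_0=r(t)/Q$ and $\gamma=\beta/Q$. For large $Q$, the right-hand side of (13) is at most $\beta\ell/2\le\beta\min\{\sigma_s,r(t)\}$. Also, $\sigma_s>\ell/2\ge r(t)/M$. Since $M$ is a fixed power of $Q$, we have
$$\sigma_s\le\bar r\le2^{Q/2}\theta M^{-T}\le2^{Q/2}r(t)$$
for large $Q$. So the index written at time $s$ matches.

*Every match satisfies (12).* Consider a matching index with scale $\sigma$, codeword $q$ and exponent $i$. Take $\ell_0=\min\{\sigma,r(t)\}/Q$ and $\gamma=Q^{-4}$, and let $s$ and $\ell$ now refer to this choice. Then $\beta\min\{\sigma,r(t)\}\le Q^{-4}\ell$. For large $Q$, (13) gives
$$|f^i(q)-f^{t-s-1}(q_s)|\le(C_2+1)Q^{-4}\ell<Q^{-3}\ell/2\le Q^{-3}\min\{\sigma,\sigma_s\}.$$
Both scales lie between a fixed power of $1/Q$ and $2^{Q/2}\bar r$, so their ratio is at most $2^Q$ for large $Q$. By (8), the two indices coincide.

Now (12) follows from $r(s)\ge\sigma_s=\sigma\ge r(t)/M$, from $\gamma\ell<\theta$, and from $C_2\gamma\ell\le\ell\le\sigma/Q\le\theta\sigma$. ∎

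**Lemma 13.** The parameters $\delta,\theta,Q,\varepsilon$ can be chosen such that (11) implies $V(t)\le V(0)/2$ for some $t\in\mathbb I_{[1,T]}$.

*Proof.* Suppose that $V(t)>1/2$ on $\mathbb I_{[0,T]}$. The constants implied in $O(\theta)$ below depend only on $\Lambda$ and the quantities in (5) and (6). For small $\theta$, (9) and (10) give $V(t+1)\le KV(t)$ and
$$V(t+1)\le\bar\mu V(t)\quad\text{if }r(t)<\theta,\tag{14}$$
$$V(t+1)\le\bar\mu V(t)+2\Lambda C_0b(t)\quad\text{if }r(t)>0.\tag{15}$$

*Step 1: a chain of reliable readings.* If $r(t)<\theta$ for all $t<T$, then $V(T)\le\bar\mu^T\le1/2$ by (6), a contradiction. So let $t_0$ be the first time with $r(t_0)\ge\theta$. Starting from the last time $t<T$ with $r(t)\ge\theta$, apply Lemma 12 repeatedly until $t_0$ is reached. This is allowed because the output error is at least $\theta M^{-i}$ after $i$ applications.

Call the resulting set of times the *chain*. All other times before $T$ satisfy $r<\theta$, and hence (14). If $u<t$ are consecutive chain times, then the record written at $u$ is read at $t$ and advanced by $j\le j':=t-u-1$ updates. In what follows, only restarts at chain times are counted.

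*Step 2: evolution between restarts.* For such $u<t$, the incoming resolution at $t$ is $b^-(t)=\alpha^{1+j}b(u)\ge\bar\mu^{\,j'}\alpha b(u)$. By (14), (15) and the definition of $C_1$,
$$V(t)-C_1b^-(t)\le\bar\mu^{\,j'}\big(V(u+1)-C_1\alpha b(u)\big)\le\bar\mu^{\,t-u}\big(V(u)-C_1b(u)\big).$$

Let $s<s'$ be consecutive restarts, and let $k\le s'-s$ be the incoming counter at $s'$. Then $b^-(s')=\alpha^kb(s)$, and $b(s)\le Zr(s)/\alpha\le2\Lambda ZV(s)/\alpha$. Iterating the last display gives
$$V(s')\le\bar\mu^{\,s'-s}V(s)+C_1b^-(s')\le\alpha^kHV(s).\tag{16}$$

After the first restart, all resolutions along the chain are at most $Z\bar r/\alpha$. For large $Q$, this is less than $2^Q\theta M^{-T}$. Together with Lemma 12, this shows that (R1) does not occur at any later chain time.

*Step 3: successful restarts.* Call a restart at $s$ *successful* if $|x(s)-z(s)|\le b(s)/2$. Its working record then covers $x(s)$. We claim that (R3) does not occur at any later chain time up to and including the next restart.

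Assume inductively that the working records cover the true state at all chain times from $s$ to $u$. Let $t$ be the chain time following $u$. By Lemma 11, at each chain time from $s$ to $u$ we have
$$\tfrac12<V\le(D_1+2\Lambda)b.\tag{17}$$
Thus these resolutions, even when multiplied by $\alpha^T$, are bounded below independently of $\theta$.

We first show that the elapsed time is read correctly at $t$, that is, $j=j'$. Let $u_0\in\mathbb I_{[s,u]}$ be the last chain time whose target is a probe. Denote this probe by $p^*$, its ball by $B$, and the radius by $R=(D+1)b(u_0)$. Then $R\le\bar R:=(D+1)Z\bar r/\alpha$, and $R$ is bounded below by (17). By Lemma 7(a) and (b), the point $\xi:=x(u_0+1)$ lies in $B$.

All corrections at times strictly between $u_0$ and $t$ are $O(\theta)$. They are at most $\theta\bar r$ on the chain and at most $\kappa\theta$ off it. Therefore
$$z(\tau)=f^{\tau-u_0-1}(p^*)+O(\theta),\qquad x(\tau)=f^{\tau-u_0-1}(\xi)+O(\theta)\tag{18}$$
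for $u_0<\tau\le t$.

Suppose that $i:=j'-j>0$. Let $q=z(u+1)-d(u)$ be the codeword written at $u$. By (12) and the definition of $j$, we have $|f^j(q)-f^{j'}(q)|=O(\theta)$. Assumption 2 and (18) then give $|f^i(p^*)-p^*|=O(\theta)$, which is at most $\delta'R$ for small $\theta$. By Lemma 8, $f^i$ moves both $p^*$ and $\xi$ by at most $\delta R$. Using (18) again,
$$|V(u+1+i)-V(u+1)|\le2\Lambda^{T+1}\delta\bar R+O(\theta).$$
On the other hand, the times $u+1,\dots,u+i$ are off the chain. By (14),
$$V(u+1)-V(u+1+i)\ge(1-\bar\mu)V(u+1)>(1-\bar\mu)/2.$$
Choose $\delta$ with $2\Lambda^{T+1}\delta\bar R\le(1-\bar\mu)/4$. For small $\theta$ the two bounds contradict each other, so $j=j'$.

For $0\le i<j'$, we have $f^i(q)=z(u+1+i)+O(\theta)$ and $r(u+1+i)<\theta$. Hence the outputs used in reading satisfy
$$h(f^i(q))=h(x(u+1+i))+O(\theta).$$
For small $\theta$, (17) allows us to apply Lemma 7(a) to the update at $u$ and to each of these $j'$ updates. The incoming record at $t$ therefore covers $x(t)$. By Lemma 7(a) once more, its update with $y(t)$ is nonempty, so (R3) does not occur. If $t$ is not a restart, the induction continues. This proves the claim.

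*Step 4: counting restarts.* For a restart at $s$, put $W(s):=(\alpha/H)V(s)$ if it is successful and $W(s):=V(s)$ otherwise. We show that consecutive restarts satisfy
$$W(s')\le\alpha W(s).\tag{19}$$

If (R2) holds at $s'$, then (16) and (6) give
$$W(s')\le\alpha^PHV(s)\le\alpha^{P-1}H^2W(s)\le\alpha W(s).$$

Otherwise (R3) holds at $s'$. By Step 3, the restart at $s$ was not successful, so $W(s)=V(s)$. If the restart at $s'$ is successful, (19) follows from (16). If it is not, then
$$V(s')>b(s')/2\ge Zr(s')/2>Zb^-(s')/2.$$
By the definition of $Z$, this gives $C_1b^-(s')<(1-\bar\mu/\alpha)V(s')$. The first inequality in (16) now yields $V(s')\le\alpha V(s)$, and (19) holds in all cases.

The counter increases along the chain, so any $P+1$ consecutive chain times include a restart. Since $V$ does not increase off the chain, $V\le K^P$ at the first restart. By (19), at the $i$-th restart we have
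$$\tfrac12<V\le H\alpha^{i-2}K^P.$$
By (6) there are at most $N_1$ restarts, and so the chain has at most $N_2$ elements. But then $V(T)\le K^{N_2}\bar\mu^{\,T-N_2}\le1/2$, a contradiction. ∎

**Theorem 14.** Let Assumptions 1 and 2 hold. The following statements are equivalent.

(i) System (1) is exponentially detectable.

(ii) System (1) has an RGES state estimator.

(iii) There are $\kappa>0$ and a Borel map $L$ with $|L(z,\nu)|\le\kappa|\nu|$ such that the full-order observer (4) is RGES under update errors.

*Proof.* Clearly (iii) implies (ii).

Assume (ii). Start the estimator at $\zeta$ and feed it the outputs $h(f^u(\zeta))$. By (2), it returns $f^t(\zeta)$. The same outputs arise from the initial state $\xi$ with $w=0$ and $v(u)=h(f^u(\zeta))-h(f^u(\xi))$. Applying (2) to this trajectory gives (3).

Assume (i), and take $L$ from Definition 10. The observer is time-invariant, so Lemma 13 applies from any initial time $s$. Put $\bar\Delta(s):=\sum_{u=s}^{s+T-1}\Delta(u)$ and $\rho:=2^{-1/T}$. If $\bar\Delta(s)<\varepsilon V(s)$, then $V$ is halved within $T$ steps. Otherwise (10) gives $V(s+1)\le K\bar\Delta(s)/\varepsilon$. We thus obtain times $0=s_0<s_1<\cdots$ with $s_{i+1}-s_i\le T$ and
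$$V(s_{i+1})\le\rho^{\,s_{i+1}-s_i}V(s_i)+(K/\varepsilon)\bar\Delta(s_i).\tag{20}$$

Fix $t$. We may set $\Delta(u)=0$ for $u\ge t$, since this does not change $V(t)$. If $s_i\le t<s_{i+1}$, then (10) gives $V(t)\le K^T\big(V(s_i)+\bar\Delta(s_i)\big)$. Each $\Delta(u)$ occurs in at most $T$ of the sums $\bar\Delta(s_l)$. If it occurs in one with $l<i$, then $s_i-s_{l+1}\ge t-u-2T$. Iterating (20) therefore yields
$$V(t)\le2K^T\rho^tV(0)+\frac{4TK^{T+1}}{\varepsilon}\sum_{u=0}^{t-1}\rho^{t-u}\Delta(u).$$
By Lemma 6 this is (2). The remaining properties of $L$ were shown in Lemma 11. ∎

For unconstrained systems, statement (iii) contains both observer hypotheses of Schiller et al. (2021), so their stability theorem applies. We include a short proof of this consequence for completeness.

**Corollary 15.** Let Assumptions 1 and 2 hold. There is an observer (4) that makes the suboptimal estimator of Definition 5 RGES if and only if (1) is exponentially detectable. In that case, one observer works for every horizon, every admissible cost and every choice of suboptimal solutions.

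*Proof.* Necessity is the implication from (ii) to (i). For sufficiency, take $L$ from (iii), and let $r^*$ be the largest of $r(t-N),\dots,r(t-1)$, with $r^*=0$ if $t=0$. The candidate costs at most a constant times $(r^*)^a$. For a suboptimal solution, $|\chi(t-N)-z(t-N)|$ and all $|\omega(i)|$ are therefore at most a constant times $r^*$. Since $f$ is Lipschitz and $|L(i)|\le\kappa r^*$, the same holds for $|\hat x(t)-z(t)|$. Now use $r(i)\le\Lambda|x(i)-z(i)|+|v(i)|$ and apply (2) at the times $t-N,\dots,t$. ∎

Invertibility can be replaced by a nondegeneracy condition if the update is exact.

**Theorem 16.** Let Assumption 1 hold. Suppose that there is no nonempty open set on which an iterate of $f$ is constant, or on which two iterates $f^i,f^j$ with $0\le i<j$ agree. Then Theorem 14 holds with (iii) restricted to $d=0$, and Corollary 15 holds as well.

*Proof.* Only the construction changes. Drop the upper bound on $b$ in (7) and the test $b>2^Qr$ in (R1). Use the center of each ball as its probe.

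Choose the codewords $q\in B(c,\theta\sigma/2)$ one after another so that the points $f^j(q)$, over all indices and all $j\ge0$, are pairwise distinct. Each choice must avoid countably many closed nowhere dense sets, which is possible by Baire's theorem. In the reading step, an index now matches if $z=f^j(q)$ for some $j\in\mathbb I_{[0,T]}$, and this unique $j$ is used.

Lemmas 6, 7 and 11 remain valid. In the proof of Lemma 13, let the chain consist of all times $t<T$ with $r(t)>0$. For consecutive chain times $u<t$, we have exactly $z(t)=f^{t-u-1}(q)$, where $q$ is the codeword written at $u$. So the correct index is read and $j=j'$. Assumption 2 and Lemmas 8, 9 and 12 served only to establish these two facts and to exclude (R1). The rest of the argument is unchanged. ∎

**Remark 17.** By the identity theorem, Theorem 16 applies to every globally Lipschitz real-analytic $f$ whose iterates are pairwise distinct maps. In both theorems the gains obtained are very large, and the rate $\rho$ may be much slower than $\eta$.

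## 4. EXAMPLES

The first example shows that continuity cannot be added to Theorem 14, even for a scalar analytic system with linear dynamics.

**Proposition 18.** Let $A=e^{6\pi}$, $\varphi(x)=\frac18\ln(1+x^2)$, and
$$f(x)=Ax,\qquad h(x)=x\cos\varphi(x),\qquad x\in\mathbb R.$$
This system satisfies Assumptions 1 and 2 and is exponentially detectable. It has no RGES observer $z(t+1)=g_t(z(t),y(t))$, $z(0)=z_0$, with maps $g_t$ that are continuous in $z$.

*Proof.* Since $|x\varphi'(x)|\le1/4$, the map $h$ is Lipschitz. Define the even function $\psi(x):=(\cos\varphi(x),\cos\varphi(Ax))$. Then
$$x\psi(x)=\big(h(x),\,h(Ax)/A\big),\qquad |x\psi'(x)|\le\sqrt2/4.$$
For $|x|\le1$, we have $\cos\varphi(x)\ge1/2$. For $|x|\ge1$, the angle $\varphi(Ax)$ is within $(\ln2)/8$ of $\varphi(x)+3\pi/2$, so $\psi(x)$ is within $(\ln2)/8$ of a unit vector. Thus $|\psi|\ge1/2$ everywhere.

For $0<|\zeta|\le|\xi|$ it follows that
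$$|\xi\psi(\xi)-\zeta\psi(\zeta)|\ge\tfrac12|\xi-\zeta|-\tfrac{\sqrt2}{4}|\zeta|\ln\frac{|\xi|}{|\zeta|}\ge\tfrac17|\xi-\zeta|,$$
and the resulting bound also holds for $\zeta=0$. Two consecutive outputs therefore determine the state in a Lipschitz manner, which implies (3).

Applying (2) with $z_0=x(0)$ and no disturbances shows that an RGES observer satisfies $g_t(z,h(z))=Az$ for all $z$ and $t$. The positive zeros of $h$ are $\zeta_k=(e^{4\pi+8k\pi}-1)^{1/2}$, $k\in\mathbb I_{\ge0}$, and they satisfy $\zeta_{k+1}\le A\zeta_k$. Hence $g_t(0,0)=0$ and $g_t(\zeta_k,0)\ge\zeta_{k+1}$.

Now take $x\equiv0$ and $y\equiv0$. By the intermediate value theorem, the values $z(t)$ reached from $z_0\in[0,\zeta_0]$ include the whole interval $[0,\zeta_t]$. Since $\zeta_t\to\infty$, this contradicts (2). ∎

The second example shows that a known input can erase the information held in the estimate. This contrasts with state feedback for switched systems, where memory is not needed (Alves Lima et al., 2026). Let $x\in\mathbb R^2$, and let the known input $u$ select one of the following modes:
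$$\begin{aligned}
&\text{measuring:}&& f(x,u)=(x_1+x_2,\ 4x_2),&& h(x,u)=x_1,\\
&\text{blind:}&& f(x,u)=\tfrac12(x_1,\ sx_2)+\bar u,&& h(x,u)=0.
\end{aligned}\tag{21}$$
Here $s\in\{-1,1\}$ and $\bar u\in\mathbb R^2$ are part of the input.

**Proposition 19.** System (21) satisfies Assumptions 1 and 2 and is exponentially detectable, uniformly over all input sequences. No observer $z(t+1)=g_t(z(t),u(t),y(t))$, $z(0)=z_0$, continuous or not, is RGES for all input sequences.

*Proof.* The assumptions are evident. For the difference $e$ of two states, let
$$V(e):=|e_1|+2\max\{|e_2|-4|e_1|,\,0\}.$$
This function is Lipschitz, and $|e|/5\le V(e)\le3|e|$. A blind step gives $V(e^+)=V(e)/2$. A measuring step gives
$$V(e^+)\le|e_1+e_2|+8|e_1|\le V(e)/2+13|e_1|,$$
where $|e_1|$ is the output difference. This proves uniform exponential detectability.

As before, an RGES observer satisfies $g_t(z,u,h(z,u))=f(z,u)$. Set $w=v=0$ and $e=x-z$. Apply a blind step with $\bar u=-\frac12(z_1,sz_2)$, followed by a measuring step. After the blind step, the estimate is $0$ and the state is $\frac12(e_1,se_2)$.

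The estimate after the measuring step therefore does not depend on $s$, whereas the second component of the state is $2se_2$. For one of the two signs, $|e_2|$ has at least doubled. Starting from $e_2\ne0$ and repeating this choice produces an input sequence along which the error is unbounded. ∎

## 5. CONCLUSIONS

For unconstrained discrete-time systems without known inputs, with bi-Lipschitz dynamics and Lipschitz output, exponential detectability is equivalent to the existence of a robustly exponentially stable output injection. On this class, observer-based suboptimal MHE applies in principle to every system that can be estimated in the RGES sense at all. The observer must in general be discontinuous, yet it tolerates errors in its own update. With known inputs, memory beyond the estimate can be indispensable.

We have not settled the case of arbitrary non-invertible Lipschitz dynamics or the case of state constraints. It also remains open whether the detectability rate can always be approached.
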